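# Optimal Policy Comparison Under Unmeasured Confounding with Fewer Cases than Covariate Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

Outcomes are missing for the cases that a status quo policy rejects, so an audit can only bound the difference in error rates (the regret) between that policy and a proposed algorithm. Guerdan et al. [2023] give a regret interval for infinite data, and later estimators reach sharp bounds by learning regression functions of the covariates. We determine the best regret interval available from $n$ cases spread over $S\gg n$ unstructured covariate strata, where those functions cannot be learned. Under any causal assumption imposed within strata, the answer is a staircase of intervals $\mathcal H_1=\mathcal H_2\supseteq\mathcal H_3\supseteq\cdots$. The $k$-th interval becomes available at $n\asymp S^{1-1/k}$, and we find the leading constant of this threshold at high confidence. One procedure, valid in finite samples for every covariate distribution, attains all the steps. The steps converge to the sharp interval, which for randomized policies can be strictly narrower than the interval of Guerdan et al.

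## 1 Introduction

Guidance such as the NIST AI Risk Management Framework asks developers for evidence that an algorithm works before it is deployed [Tabassi, 2023]. A natural form of evidence is a comparison with the policy being replaced. This comparison is uncertain for two reasons: past decision-makers used information that was never recorded, and the auditor has only finitely many cases.

Guerdan et al. [2023] address the first reason with a *one step* interval for the false negative rate (FNR) regret. Their main theorem assumes infinite data. Later work gives estimators of this interval and of related sharp bounds [Guerdan et al., 2024, Ji et al., 2023, Semenova et al., 2026]. These estimators are guaranteed to reach their targets when conditional probabilities given the covariates can be estimated consistently. Yet thirty binary covariates define about a billion strata, most of which no audit will ever sample.

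In this work, we characterize what an audit can certify in that regime. Our contributions are as follows:

- We formulate finite sample policy comparison for any closed set of conditional laws, convex or not (§ 2), and determine exactly when the one step interval is not sharp (§ 3.1).
- We construct a regret interval with finite sample coverage and prove a matching lower bound, including the leading constant of the sample size (§ 3.2). This is our main result.
- We show that a sublinear number of cases can certify the sharp interval. With $J$ kinds of strata, $n\gg S^{1-1/(2J+1)}$ suffices. With smoothly varying strata under a randomized instrument, accuracy $\delta$ takes $S^{1-\Theta(\sqrt\delta)}$ cases (§ 3.3). Every exponent $1-1/k$ with $k\ge3$ occurs (§ 4).

## 2 Problem formulation

Each case has covariates $X\in\mathbb R^d$, a status quo action $D$, a proposed action $T$, and a potential outcome $Y(1)$. The last three are binary. A case may also have a finite-valued instrument $Z$ and a finite-valued summary $G$ of $X$, such as a subgroup or a binned score. The full and observed records are

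$$W=(G,Z,T,D,Y(1))\in\mathcal W,\qquad O=(G,Z,T,D,D\,Y(1))\in\mathcal O .$$

The auditor sees $n$ independent copies of $(X,O)$. For a law $v$ of $W$, write $v^\circ$ for the induced law of $O$, and $\langle v,f\rangle$ for the mean of $f$. The FNR regret is

$$R(v)=v(T=0\mid Y(1)=1)-v(D=0\mid Y(1)=1).$$

With $\ell_r=Y(1)(D-T-r)$, we have

$$\langle v,\ell_r\rangle=v(Y(1)=1)\,(R(v)-r).\tag{1}$$

A *causal model* is a nonempty closed set $\mathcal M$ of laws on $\mathcal W$. Put $\mathcal P=\{q^\circ:q\in\mathcal M\}$. A law $Q$ of $(X,W)$ is *admissible* if $Q(\cdot\mid X)\in\mathcal M$ almost surely and $Q(Y(1)=1)>0$. The distribution of $X$ is unrestricted and unknown. We write $R(Q)$ for the regret of the $W$-marginal of $Q$. A *population* is the law of $(X,O)$ under an admissible $Q$.

A possibly randomized interval $\widehat{\mathcal H}$ is *honest* if it contains $R(Q)$ with probability at least $1-\alpha$ under every admissible $Q$. It *certifies* $r$ if $\sup\widehat{\mathcal H}<r$. Certifying $0$ shows that the algorithm misses fewer positive cases than the status quo.

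### 2.1 Framework examples

A deterministic policy corresponds to requiring that $T$ be constant under each $q\in\mathcal M$. For a randomized policy, we require that $T$ be independent of the rest of the record. Its probability can be recorded in $G$ if it takes finitely many values. Either requirement can be combined with the following.

- **Worst case.** There is no further restriction.
- **Instrumental variable (IV).** Under $q$, $Z$ is independent of $Y(1)$. The law of $Z$ may be known or unknown. The compatible values of $q(Y(1)=1)$ form the interval $[\max_zg_z,\,1-\max_zg'_z]$, where $g_z$ and $g'_z$ are the probabilities of an accepted positive and an accepted negative given $Z=z$ [Manski, 1990].
- **Sensitivity models.** For example, the odds ratio between $D$ and $Y(1)$ lies in $[1/\Gamma,\Gamma]$, with the inequalities cross-multiplied so that the set is closed.

We call $\mathcal M$ *polyhedral* if it is a union of polytopes $\mathcal M_g$, with $G=g$ under every law in $\mathcal M_g$. For a deterministic policy, or one with finitely many known probabilities, this covers the worst case model and the IV model with known assignment probabilities.

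## 3 Methodology

We treat infinite data in § 3.1 and finite data in § 3.2, and connect the two in § 3.3. Statements about upper endpoints have symmetric versions for lower endpoints. All proofs are in Appendix A.1.

### 3.1 Asymptotic policy regret bounds

The one step interval is the range of the regret as $v_{00}$ and $v_{10}$ vary separately over their bounds, where $v_{t0}=\Pr(T=t,D=0,Y(1)=1)$. Under a randomized policy, both terms depend on the same strata and cannot vary separately.

**Theorem 3.1.** *Let $T$ be an independent coin with probability $\pi(X)$, and let $m=\Pr(D=1,Y(1)=1)>0$. Suppose the compatible regressions $\mu(x)=\mathbb E[Y(1)\mid X=x]$ are exactly those with $\underline\mu\le\mu\le\overline\mu$. The sharp upper endpoint of the regret is the unique root of*

$$m-\mathbb E[(\pi+r)_+\,\underline\mu]+\mathbb E[(\pi+r)_-\,\overline\mu]=0.\tag{2}$$

*Exchanging $\underline\mu$ and $\overline\mu$ gives the lower endpoint. Define*

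$$\kappa(r)=\mathbf 1\{r<0\}\;\mathbb E\big[(\overline\mu-\underline\mu)(\min\{\pi,|r|\}-\pi|r|)\big].$$

*If $r$ is a sharp endpoint, the corresponding one step endpoint lies beyond it by at least $\kappa(r)/\mathbb E\overline\mu$ and at most $\kappa(r)/\mathbb E\underline\mu$.*

The improvement is therefore strict exactly when the endpoint is negative and $\Pr(0<\pi<1,\ \underline\mu<\overline\mu)>0$. In that case the rectangle of $(v_{00},v_{10})$, which Guerdan et al. [2024] describe as minimal, contains unattainable points. The root characterization is standard fractional programming [Dinkelbach, 1967, Rambachan et al., 2022, Semenova et al., 2026]. The theorem adds the comparison with the one step interval.

### 3.2 Finite sample policy regret bounds

**Profiles.** Fix a scale $S$ and let $w(x)=Q(X=x)$. The *profile* of $Q$ is the law of $(s,q)=(S\,w(X),\,Q(\cdot\mid X))$. It records the size and behavior of the stratum containing a random case. The *observed profile* is the law of $(s,p)$ with $p=q^\circ$.

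Let $\mathcal R$ be the set of boundedly supported probability measures on $[0,\infty)\times\mathcal M$. For $\rho\in\mathcal R$, with the convention $0^0=1$, define

$$v(\rho)=\int q\,d\rho,\qquad \rho_j=\int s^{j-1}\,(q^\circ)^{\otimes j}\,d\rho\ \in\mathbb R_+^{\mathcal O^j}.$$

We call $\rho_j$ the $j$-th *collision measure*. Up to the factor $S^{j-1}$, it gives the probability that $j$ cases share a stratum and have specified records. It depends only on the observed profile.

Fix an observed profile $\nu$ on $[0,B]\times\mathcal P$, with $B\ge1$, under which accepted positives have probability $m>0$. A *lift* of $\nu$ is a $\rho\in\mathcal R$ with observed profile $\nu$. For populations $P_S$, write $P_S\to\nu$ if their observed profiles at scale $S$ converge weakly to $\nu$ and have uniformly bounded $s$. This notion serves only to measure performance. Honesty is always required under all admissible laws.

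Let $\mathcal A_k$ be the closure of the convex set $\{(\rho_1,\dots,\rho_k,v(\rho)):\rho\in\mathcal R\}$. Define

$$\mathcal H_k=\{R(v):(\nu_1,\dots,\nu_k,v)\in\mathcal A_k\},\qquad \mathcal H_\infty=\{R(v(\rho)):\rho\text{ is a lift of }\nu\}.\tag{3}$$

Every $v$ here has $v^\circ=\nu_1$, so $v(Y(1)=1)\ge m$. These sets are thus nested compact intervals. We denote their upper endpoints by $\overline R_k$ and $\overline R_\infty$. By (1) and measurable selection, $\overline R_\infty$ is the root of

$$\int h_r\,d\nu=0,\qquad h_r(p)=\max\{\langle q,\ell_r\rangle:q\in\mathcal M,\ q^\circ=p\}.\tag{4}$$

So $\mathcal H_\infty$ is the sharp interval of a population with observed profile $\nu$, meaning the smallest interval that contains every compatible regret.

**The collision interval.** Let $n'=n-n^{2/3}$ and draw $N\sim\mathrm{Poi}(n')$. If $N>n$, report $[-1,1]$. Otherwise use the first $N$ cases. For $o\in\mathcal O^j$, let $N_j(o)$ count the covariate values that occur exactly $j$ times, with records $o_1,\dots,o_j$ in that order. Under Poisson sampling from $Q$, the vector $N_j$ has mean

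$$\lambda_j^Q=\frac{(n')^j}{j!}\,\mathbb E_Q\big[w(X)^{j-1}e^{-n'w(X)}\,(Q(\cdot\mid X)^\circ)^{\otimes j}\big].$$

For nonnegative vectors, write $\mathrm{KL}(a\|b)=\sum_o\{a_o\log(a_o/b_o)-a_o+b_o\}$. Retain each admissible $Q$ that satisfies

$$\mathrm{KL}(N_j\|\lambda_j^Q)\le\log(2^j/\alpha)+2\sum_{o\in\mathcal O^j}\log(N_j(o)+2)\qquad\text{for all }j\ge1.\tag{5}$$

Report the smallest closed interval containing the regrets of the retained laws. The procedure does not use $S$, $k$ or $\nu$.

The constant in our main theorem is determined by

$$I_k(r)=\inf\{\mathrm{KL}(\nu_k\|b):(\nu_1,\dots,\nu_{k-1},b,v)\in\mathcal A_k,\ R(v)\ge r\}.\tag{6}$$

**Theorem 3.2.** *Let $\mathcal M$ be any causal model. In (b)–(d), let $S\to\infty$ and $n\to\infty$ with $n=o(S)$.*

*(a) The collision interval is honest for every $n$.*

*(b) Suppose $r>\overline R_k$ and $n/S^{1-1/k}\to\infty$. For every $P_S\to\nu$, the collision interval certifies $r$ with probability tending to one.*

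*(c) Suppose $r<\overline R_k$ and $n/S^{1-1/(k+1)}\to0$. For every honest procedure, there are populations $P_S\to\nu$ under which it certifies $r$ with probability at most $\alpha+o(1)$.*

*(d) Suppose $k\ge2$, $\overline R_k<r<\overline R_{k-1}$ and $I_k(r)<\infty$. Then $I_k(r)>0$. Fix $c>0$, take*

$$n\sim\Big(\frac{c\;k!\,\log(1/\alpha)}{I_k(r)}\Big)^{1/k}S^{1-1/k},\tag{7}$$

*and let first $S\to\infty$ and then $\alpha\to0$. If $c>1$, the probability that the collision interval certifies $r$ tends to one for every $P_S\to\nu$. If $c<1$, then for every honest procedure this probability tends to zero along some $P_S\to\nu$, which may depend on $\alpha$.*

In particular, let $n=S^\gamma$ with $0<\gamma<1$ and $1/(1-\gamma)$ not an integer. The best honest regret interval is then exactly $\mathcal H_k$ with $k=\lfloor1/(1-\gamma)\rfloor$.

The finiteness condition in (d) holds whenever some $\rho\in\mathcal R$ with regret above $r$ matches $\nu_1,\dots,\nu_{k-1}$ exactly. To see this, mix $\rho$ with a small amount of a lift of $\nu$.

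The reason for the steps is that order $n^k/S^{k-1}$ strata are sampled $k$ times. These strata reveal $\nu_k$, although none of them is sampled often enough to be learned. The auditor can thereby learn how much decision-makers differ within strata without learning who is most lenient in any one of them.

### 3.3 Convergence to the sharp interval

**Theorem 3.3.** *For every causal model:*

*(a) $\mathcal H_1=\mathcal H_2=\{R(v):v\in\operatorname{conv}\mathcal M,\ v^\circ=\nu_1\}$.*

*(b) If $\nu(s=0)=0$, then $\bigcap_k\mathcal H_k=\mathcal H_\infty$.*

*(c) If, in addition, $\nu$ has $J$ support points, then $\mathcal H_{2J+1}=\mathcal H_\infty$.*

Part (a) says that with $o(S^{2/3})$ cases, an assumption is worth only as much as its convex hull. For a deterministic policy, the odds ratio model and the IV model with unknown assignment contain every point mass. In this range they certify nothing beyond the worst case one step interval. Part (c) says that with finitely many kinds of strata, the sharp interval is certifiable from a vanishing fraction of the strata.

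The next result gives the speed of convergence. For polyhedral $\mathcal M$ and $r=\overline R_\infty$, linear programming duality gives finitely many vectors $f_i$ with $h_r(p)=\min_i\langle p,f_i\rangle$ on $\mathcal P$. Put $\Delta_i(p)=\langle p,f_i\rangle-h_r(p)$, and let $\mathcal P_g$ be the observed image of $\mathcal M_g$.

**Theorem 3.4.** *Let $\mathcal M$ be polyhedral, and let $1/B\le s\le B$ under $\nu$.*

*(a) If $a\ge0$ and $\nu(0<\Delta_i\le\eta)=O(\eta^a)$ for every $i$, then $\overline R_k-\overline R_\infty=O(k^{-1-a})$. The hypothesis always holds with $a=0$.*

*(b) Suppose that, given $s$, the vector $p$ has a density on each $\mathcal P_g$ lying between two fixed positive constants. Suppose also that $h_r$ is nonlinear on some $\mathcal P_g$. Then $\overline R_k-\overline R_\infty=\Theta(k^{-2})$.*

Densities are with respect to Lebesgue measure on the affine hull of $\mathcal P_g$, and the implied constants depend on $\mathcal M$ and $\nu$. Under (b), Theorem 3.2 shows that certifying $\overline R_\infty+\delta$ takes $S^{1-\Theta(\sqrt\delta)}$ cases for small fixed $\delta$.

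## 4 Worked example

We now give a family of populations for which the whole staircase can be computed exactly. Inside trigonometric functions, $\pi$ denotes the usual constant.

### 4.1 Data generating process

Fix $k\ge3$. There are $S$ strata of equal size and two decision-makers, each assigned with known probability $1/2$. The algorithm accepts each case independently with known probability $\theta$. We use the IV model. Every case that a decision-maker accepts is positive.

The second decision-maker accepts with probability $g_2=\cos^2(\pi/2k)$ in every stratum. The first accepts with probability $g_1=\cos^2(\pi i/k)$, where $i$ is evenly distributed over $\{0,\dots,k-1\}$ across strata. Thus $m=(1+2g_2)/4$. Put $\mu_*=g_2+(1-g_2)/k$, and choose $\theta$ with $m/\mu_*<\theta<m/g_2$.

### 4.2 Results

**Proposition 4.1.** *For this population, $I_k(0)<\infty$ and*

$$\mathcal H_1=\dots=\mathcal H_{k-1}=[m-\theta,\ m/g_2-\theta],\qquad \mathcal H_k=\mathcal H_\infty=[m-\theta,\ m/\mu_*-\theta].$$

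The first interval contains zero in its interior, and the second lies below zero. Showing that the algorithm improves on the status quo therefore takes order $S^{1-1/k}$ cases, with the constant in (7). For odd $k$ the profile has $J=(k+1)/2$ support points, so the index in Theorem 3.3(c) cannot be reduced below $2J-1$.

For $k=3$ and $\theta=0.8$, the intervals are as follows.

| Interval | Cases | Regret bounds |
|---|---|---|
| Best honest interval | $1\ll n\ll S^{2/3}$ | $[-0.175,\ 0.033]$ |
| One step IV interval | infinite | $[-0.181,\ -0.048]$ |
| Collision interval (sharp) | $S^{2/3}\ll n\ll S$ | $[-0.175,\ -0.050]$ |

## 5 Discussion

We have replaced a single asymptotic regret interval with the optimal interval at each sublinear sample size. Coverage requires no smoothness, margin or overlap condition.

The results have three limitations. First, optimality is in the worst case over populations whose profiles approach $\nu$. An auditor who knows that nearby covariate values behave alike may do better, although a pretrained predictor can be included through $G$. Second, the performance guarantees are asymptotic in $S$ with $\mathcal W$ fixed. Third, the constraints (5) are convex in the profile but infinite-dimensional, and we do not provide an efficient implementation.

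## 6 Related work

Guerdan et al. [2023] introduce the one step interval. Guerdan et al. [2024] extend it to further metrics and assumptions, and give plug-in and doubly robust estimators. Rambachan et al. [2022] bound the error rates of a single predictor by linear-fractional programs. Ben-Michael et al. [2024] and Liu et al. [2026] derive sharp bounds for other comparisons under selective labels.

The closest work on inference for covariate-assisted bounds relies on learned nuisance functions. Levis et al. [2023] and Semenova et al. [2026] obtain efficient estimators under margin and rate conditions. Ji et al. [2023] retain validity in randomized experiments when the learner fails, at the cost of sharpness. Our results describe what remains certifiable when learning is impossible.

Robins and Ritov [1997] and Shah and Peters [2020] prove impossibility results for unstructured continuous covariates. Theorem 3.3(a) is in the same spirit. Lee and Barber [2021] show that repeated covariate values restore distribution-free inference for regression. Zeng et al. [2024] study point-identified effects with many discrete strata, and Kong et al. [2020] estimate optimal policy values from sublinear samples in linear models.

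Our tools come from distribution testing. Lower bounds by matching collision moments are due to Raskhodnikova et al. [2009] and Valiant [2011]. Fitting a profile to collision counts follows Valiant and Valiant [2011], and Polyanskiy and Wu [2019] develop a general duality between such upper and lower bounds. The exponent $1-1/k$ appears in Rényi entropy estimation [Acharya et al., 2017], and $2/3$ in generalized uniformity testing [Batu and Canonne, 2017]. The test (5) adapts Hoeffding [1965]. Our contribution is the exact certifiable interval for arbitrary within-stratum causal models, together with its threshold constants and convergence rates.

## A Appendix

### A.1 Omitted results and proofs

We begin with the asymptotic comparison.

*Proof of Theorem 3.1.* Put $A_1=\mathbb E[\pi\mu]$ and $A_0=\mathbb E[(1-\pi)\mu]$. The regret is $(m-A_1)/(A_0+A_1)$, and its denominator is at least $m$. The sharp upper endpoint is therefore the root of the strictly decreasing function

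$$\Psi(r)=\max_\mu\{m-\mathbb E[(\pi+r)\mu]\}.$$

Maximizing pointwise gives (2). Minimizing gives the lower endpoint. Both endpoints exceed $-1$.

Each $A_t$ differs from $v_{t0}$ by an identified constant. The one step upper endpoint is thus the root of

$$\Phi(r)=\max\{m-(1+r)A_1-rA_0\},$$

where $A_0$ and $A_1$ range separately over their intervals. For $r\ge0$, both maxima are attained at $\underline\mu$. For $-1<r<0$,

$$\Phi(r)-\Psi(r)=\mathbb E\big[(\overline\mu-\underline\mu)\{|r|(1-\pi)-(|r|-\pi)_+\}\big]=\kappa(r).$$

The two minima likewise agree for $r\ge0$. For $-1<r<0$, they differ by

$$\mathbb E\big[(\overline\mu-\underline\mu)\{(1-|r|)\pi-(\pi-|r|)_+\}\big]=\kappa(r).$$

The maximum and the minimum over the rectangle have slopes in $[-\mathbb E\overline\mu,-\mathbb E\underline\mu]$. This gives the stated distance between the roots. □

We next prove Theorem 3.2. We use three standard properties of $\mathrm{KL}$. It is homogeneous of degree one, it is jointly lower semicontinuous, and

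$$\mathrm{KL}(a\|b)\ge\sum_o(\sqrt{a_o}-\sqrt{b_o})^2.\tag{8}$$

*Proof of Theorem 3.2(a).* Extend the sample to an infinite sequence, so that the counts are defined for every $N$. Under Poisson sampling, the atoms of $X$ contribute independently to $N_j$, each adding either zero or one unit vector. The atomless part adds independent Poisson counts to $N_1$ only. By $1+y\le e^y$, for every real vector $\zeta$,

$$\mathbb E\,e^{\langle\zeta,N_j\rangle}\le\exp\Big(\sum_o\lambda^Q_j(o)(e^{\zeta_o}-1)\Big).$$

For a count vector $y$, we have $\Pr(N_j=y)\le e^{-\langle\zeta,y\rangle}\mathbb Ee^{\langle\zeta,N_j\rangle}$. Taking the infimum over $\zeta$ gives $\Pr(N_j=y)\le e^{-\mathrm{KL}(y\|\lambda_j^Q)}$. The true law therefore violates the $j$-th constraint with probability at most

$$\alpha2^{-j}\sum_y\prod_o(y_o+2)^{-2}\le\alpha2^{-j}.$$

Sum over $j$. Reporting $[-1,1]$ when $N>n$ can only increase coverage. □

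For the other upper bounds, put $t=n'/S$ and $\Lambda_j=St^j/j!$. If $Q$ has profile $\rho$, let $\tilde\rho=e^{-ts}\rho$ be its damped profile. Then $\lambda_j^Q=\Lambda_j\tilde\rho_j$.

**Lemma A.1.** *Consider a sequence of admissible laws and scales. Suppose $\tilde\rho_j\to b_j$ for $j\le k$, with $b_1=\nu_1$, and $v(\rho)\to v$. Then $(b_1,\dots,b_k,v)\in\mathcal A_k$, and the regrets converge to $R(v)$.*

*Proof.* The mass of $\tilde\rho$ equals that of $\tilde\rho_1$, so it tends to one. Since $\tilde\rho\le\rho$, the total variation distance between them tends to zero. The normalized $\tilde\rho$ is supported on $s\le S$ and so lies in $\mathcal R$. Its collision measures and mean have the stated limits. Finally, $R$ is continuous at $v$ because $v(Y(1)=1)\ge m$. □

*Proof of Theorem 3.2(b).* We have $t\to0$ and $\Lambda_j\to\infty$ for $j\le k$. Under $P_S$, the mean of $N_j/\Lambda_j$ tends to $\nu_j$, and each count has variance at most its mean. So there are events $E_S$, with probability tending to one, on which $N\le n$ and $N_j/\Lambda_j\to\nu_j$ uniformly for $j\le k$.

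On $E_S$, dividing (5) by $\Lambda_j$ shows that every retained law has

$$\mathrm{KL}(N_j/\Lambda_j\,\|\,\tilde\rho_j)=O(\log\Lambda_j/\Lambda_j).$$

By (8), $\tilde\rho_j\to\nu_j$ uniformly over retained laws.

Suppose that for infinitely many $S$, some sample in $E_S$ fails to certify $r$. Choose retained laws with regret at least $r-1/S$, and pass to a subsequence on which $v(\rho)$ converges. Lemma A.1 gives $\overline R_k\ge r$, a contradiction. □

*Proof of Theorem 3.2(d) for $c>1$.* Write $I=I_k(r)$. The feasible set in (6) is closed, and (8) bounds $b$ on sublevel sets. So the infimum is attained. It is positive, since $b=\nu_k$ would give $\overline R_k\ge r$.

Fix $I'$ with $I/c<I'<I$. By the same compactness and lower semicontinuity, there is $\epsilon>0$ such that $\mathrm{KL}(y\|b)\ge I'$ whenever $|y-\nu_k|\le\epsilon$ and $(b,v)$ is feasible in (6).

Under (7), $\Lambda_k\to\Lambda:=c\log(1/\alpha)/I$, and $\Lambda_j\to\infty$ for $j<k$. Define $E_S$ as above for the orders $j<k$, and intersect it with $\{|N_k/\Lambda_k-\nu_k|\le\epsilon\}$. By Chebyshev's inequality, this event has probability at least $1-O(1/\Lambda)-o(1)$.

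Suppose that for infinitely many $S$, some sample in this event fails to certify $r$. Choose retained laws as before. By (5) and (8), their $\tilde\rho_k$ are bounded. Pass to a subsequence on which $\tilde\rho_k$, $N_k/\Lambda_k$ and $v(\rho)$ converge. Lemma A.1 shows that the limit $(b,v)$ is feasible in (6). Then (5) yields

$$\Lambda I'\le\log(2^k/\alpha)+O(\log(2+\Lambda)).$$

This is false for small $\alpha$, because $cI'/I>1$. As $\Lambda\to\infty$ when $\alpha\to0$, the claim follows. □

The lower bounds need two lemmas. The first turns approximate matching of collision measures into exact matching.

**Lemma A.2.** *Let $r<\overline R_l$. Let $\rho^i\in\mathcal R$ satisfy $\rho^i_j\to\nu_j$ for $j\le l$ and $v(\rho^i)\to v$, where $R(v)\ge r$. By mixing $\rho^i$ and $\nu$ with vanishing amounts of profiles supported on $s\le1$, one obtains $\hat\rho^i$ and $\hat\nu^i$ such that, for large $i$,*

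$$\hat\rho^i_j=\hat\nu^i_j\quad(j\le l),\qquad\langle v(\hat\rho^i),\ell_r\rangle>0.$$

*Proof.* Let $\mathcal B$ be the set of vectors $(\sigma_1,\dots,\sigma_l)$ with $\sigma\in\mathcal R$ supported on $s\le1$. An affine relation valid on $\mathcal B$ is, for each $q$, a polynomial identity in $s\in[0,1]$. It therefore holds for all $s$. Hence the error $e_i=(\rho^i_j-\nu_j)_{j\le l}$ lies in the span of $\mathcal B-\mathcal B$. That set is convex and symmetric, so it contains a neighborhood of zero in its span.

Put $\delta_i=|e_i|^{1/2}+1/i$. For large $i$, there are $\sigma^i,\tau^i\in\mathcal R$ supported on $s\le1$ with

$$(\tau^i_j-\sigma^i_j)_{j\le l}=(1-\delta_i)e_i/\delta_i.$$

Mix $\rho^i$ with $\sigma^i$, and mix $\nu$ with the observed profile of $\tau^i$, both with weight $\delta_i$. The collision measures now match, and the mean of $\ell_r$ under the first mixture is at least $-o(1)$.

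Since $r<\overline R_l$, some $q^*\in\mathcal M$ has $\langle q^*,\ell_r\rangle>0$. Mix both profiles with the point mass at $(0,q^*)$, using a common weight that vanishes slowly enough to make this mean positive. The matching is preserved. □

Let $\beta_\alpha(a,b)$ be the greatest power of a level-$\alpha$ test of independent Poisson counts with mean vector $a$ against mean vector $b$. It is continuous in $(a,b)$, because Poisson laws are continuous in total variation and a test of level $\alpha+\epsilon$ can be rescaled to level $\alpha$. Also $\beta_\alpha(0,0)=\alpha$.

**Lemma A.3.** *Let $k\ge2$, $n\to\infty$ and $n^k/(k!\,S^{k-1})\to\Lambda\in[0,\infty)$. Let $\rho\in\mathcal R$ satisfy $\langle v(\rho),\ell_r\rangle>0$. Let $\hat\nu$ be an observed profile on $[0,B]\times\mathcal P$ that gives accepted positives positive probability, with $\hat\nu_j=\rho_j$ for $j<k$. For every honest procedure there are $P_S\to\hat\nu$, with $s\le B+1$ for large $S$, such that*

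$$\limsup_S\ \Pr\nolimits_{P_S}(\text{certify }r)\le\beta_\alpha(\Lambda\rho_k,\Lambda\hat\nu_k).$$

*Proof.* We build one random population from $\rho$ and another from $\hat\nu$, using the same construction.

*Populations.* Replace $s$ by $\max\{s,S^{-2}\}$. Draw strata from a Poisson process with intensity $S\rho(ds,dq)/s$. Give them independent covariate values from a fixed atomless law. (If $G$ is a known function of $X$, use a fixed atomless law on each of its level sets, which we then require to be uncountable.) Give each stratum probability proportional to $s$.

For bounded continuous $f$, the sum $S^{-1}\sum s\,f(s,q)$ over strata has mean $\int f\,d\rho+o(1)$ and variance $O(1/S)$. In particular $S^{-1}\sum s=1+O_P(S^{-1/2})$. With probability tending to one, the first law is therefore admissible with regret above $r$. The observed profile of the second converges in probability to $\hat\nu$, and has $s\le B+1$ with probability tending to one.

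*Samples.* In this proof put $t=(n+n^{2/3})/S$, so that $t\to0$. Draw $\mathrm{Poi}(ts)$ cases from each stratum and order all cases at random. Given the population, this is a Poisson number of independent draws. The number is at least $n$ with probability tending to one.

Apply the procedure to the first $n$ cases, and do not certify if there are fewer. This gives a test whose level under the first construction is at most $\alpha+o(1)$.

By the marking theorem for Poisson processes, the counts $N_j(o)$ of the whole sample are independent Poisson variables with means

$$\frac{St^j}{j!}\int s^{j-1}e^{-ts}p^{\otimes j}(o)\,d\rho,\tag{9}$$

and likewise for $\hat\nu$. Given these counts, the covariate values and the ordering have the same law in both constructions. Our test is therefore a randomized test based on the counts.

*Comparison of the counts.* Truncating $s$ from below changes the means with $j\le k$ by $O(n/S^2)$, so we may ignore it for those orders.

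- For $j>k$, the means sum to $O(St^{k+1})\to0$.
- For $j=k$, the means tend to $\Lambda\rho_k$ and $\Lambda\hat\nu_k$.
- For $j<k$, expand $e^{-ts}$ to order $k-j-1$. Each $\int s^{j-1+i}p^{\otimes j}d\rho$ is a marginal of $\rho_{j+i}$, so the two means differ by $O(St^k)$. If $\hat\nu_j(o)=0$, both means vanish. Otherwise both have order $St^j$, and the squared difference of their square roots is $O(St^{2k-j})=O(t)$.

The last bound controls the squared Hellinger distance between the two Poisson laws. Up to $o(1)$ in total variation, the counts with $j\ne k$ thus have the same law in both constructions, and they are independent of $N_k$. The power of the test is therefore at most $\beta_\alpha(\Lambda\rho_k,\Lambda\hat\nu_k)+o(1)$.

Up to $o(1)$, this power is the certification probability averaged over the second random population. Restrict the average to an event of probability $1-o(1)$ on which the profile is within $o(1)$ of $\hat\nu$ and $s\le B+1$. Choose a realization whose certification probability is at most the conditional average. □

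*Proof of Theorem 3.2(c), and of (d) for $c<1$.* For (c), take $\rho^i$ approaching a point of $\mathcal A_k$ that attains $\overline R_k$. Apply Lemma A.2 with $l=k$. Then apply Lemma A.3 with $k+1$ in place of $k$ and $\Lambda=0$. For each large $i$, we obtain populations converging to $\hat\nu^i$ with certification probability at most $\alpha+o(1)$. Since $\hat\nu^i\to\nu$, letting $i$ grow slowly with $S$ gives the required sequence.

For (d), take $\rho^i$ approaching a minimizer $(b,v)$ of (6), and apply Lemma A.2 with $l=k-1$. The added profiles have $s\le1$ and vanishing weight, so $\hat\rho^i_k\to b$ and $\hat\nu^i_k\to\nu_k$. Lemma A.3 and the same diagonal argument bound the limiting certification probability by $\beta_\alpha(\Lambda b,\Lambda\nu_k)$, where $\Lambda I=c\log(1/\alpha)$.

Under the alternative, the log likelihood ratio of these two Poisson laws has mean $\Lambda I$ and variance $O(\Lambda)$. Choose $\eta>0$ with $c(1+\eta)<1$, and split on whether the log likelihood ratio exceeds $(1+\eta)\Lambda I$. This gives

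$$\beta_\alpha(\Lambda b,\Lambda\nu_k)\le\alpha\,e^{(1+\eta)\Lambda I}+O(1/\Lambda),$$

which tends to zero as $\alpha\to0$. □

We now turn to the structure of the staircase. Put $u=sp$. When $s>0$, the vector $u$ determines $(s,p)$. The integral of a polynomial in $u$ of degree at most $l$ is a linear function of $\rho_1,\dots,\rho_{l+1}$.

*Proof of Theorem 3.3.* (a) The formula for $\mathcal H_1$ follows from $\mathcal A_1=\{(v^\circ,v):v\in\operatorname{conv}\mathcal M\}$. Given such a $v$ with $v^\circ=\nu_1$, take a profile supported on $s=0$ with mean $v$. Mix in, with weight $\epsilon$, a lift of $\nu$ whose sizes have been divided by $\epsilon$. The mixture matches $\nu_1$ and $\nu_2$ exactly, and its mean tends to $v$ as $\epsilon\to0$. Thus $\mathcal H_2=\mathcal H_1$.

(b) Let $r\in\bigcap_k\mathcal H_k$. Choose $\rho^k\in\mathcal R$ matching $\nu_1,\dots,\nu_k$ and the regret $r$ to within $1/k$. Every moment of $s$ converges. So the sequence is tight, and every power of $s$ is uniformly integrable. A weak limit $\rho$ has regret $r$ and satisfies $\rho_j=\nu_j$ for all $j$.

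In particular, $s\le B$ under $\rho$. The laws of $u$ under $\rho$ and $\nu$ have compact support and the same moments, so they coincide. Since $u\ne0$ almost surely, $\rho$ is a lift of $\nu$.

(c) Let $u_1,\dots,u_J$ be the support points of $u$ under $\nu$, and put $F(u)=\prod_a|u-u_a|^2$. Suppose $\rho^i_j\to\nu_j$ for $j\le2J+1$. Then $\int F\,d\rho^i\to0$.

Since $F$ grows like $|u|^{2J}$, the sequence is tight, and polynomials in $u$ of lower degree are uniformly integrable. Any weak limit has $u\in\{u_1,\dots,u_J\}$. The polynomials $\prod_{a'\ne a}|u-u_{a'}|^2$ show that its weights equal those of $\nu$. The limit is therefore a lift of $\nu$. □

*Proof of Theorem 3.4.* Throughout, $r=\overline R_\infty$, so that $\int h_r\,d\nu=0$.

(a) We construct a majorant of $h_r$ whose integral depends only on low-order collision measures. Fix an integer $b>1+a/2$, and let $L\ge1$ be an integer. Let $(\xi_o)_{o\in\mathcal O}$ be independent angles with the Jackson density, proportional to

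$$\big(\sin(L\xi/2)/\sin(\xi/2)\big)^{2b}.$$

This is an even trigonometric polynomial of degree at most $bL$. Its integral is of order $L^{2b-1}$, and it is $O(|\xi|^{-2b})$. Hence $\Pr(|\xi_o|\ge\eta)=O((1+L\eta)^{1-2b})$.

For $u\in[0,8B]^{\mathcal O}$, write $u_o=4B(1+\cos\vartheta_o)$ and set $\tilde u_o=4B(1+\cos(\vartheta_o+\xi_o))$. Let $\phi_i(u)$ be the probability that $i$ is the first minimizer of $\langle\tilde u,f_i\rangle$. Each $\phi_i$ is an even trigonometric polynomial in every $\vartheta_o$. It is therefore a polynomial in $u$ of degree at most $l=|\mathcal O|bL$. On the cube, the $\phi_i$ are nonnegative and sum to one. Define

$$F(s,p)=\sum_i\phi_i(sp)\,\langle p,f_i\rangle+C\,(s/2B)^l .$$

For $s\le8B$, the sum is a convex combination, so $F\ge h_r$. For $s>8B$, Chebyshev's growth bound for polynomials bounded on $[0,8B]$ gives $|\phi_i(sp)|\le(s/2B)^l$. Thus $F\ge h_r$ on all of $[0,\infty)\times\mathcal P$, for a constant $C$ independent of $L$.

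The integral $\int F\,d\rho$ is linear in $\rho_1,\dots,\rho_{l+1}$. For $k\ge l+1$, every $v$ appearing in the definition of $\mathcal H_k$ therefore satisfies

$$\langle v,\ell_r\rangle\le\int F\,d\nu\le\sum_i\int\phi_i(sp)\,\Delta_i(p)\,d\nu+C2^{-l}.$$

Under $\nu$ we have $s\ge1/B$. Selecting $i$ then requires some $|\xi_o|$ to be at least a constant multiple of $\Delta_i$. So $\phi_i=O((1+L\Delta_i)^{1-2b})$. Splitting the range of $\Delta_i$ at the points $2^j/L$ bounds each integral by a constant times

$$L^{-1-a}\sum_{j\ge0}2^{j(2+a-2b)}=O(L^{-1-a}).$$

Take $L$ proportional to $k$ and apply (1).

(b) If $0<\Delta_i\le\eta$, then $0<\langle p,f_i-f_{i'}\rangle\le\eta$ for some $i'$. The upper bound on the density gives this event probability $O(\eta)$. So part (a) applies with $a=1$.

For the lower bound, choose a relative interior point of a facet shared by two linear pieces of $h_r$ in some $\mathcal P_g$. Around it there is a box in $\mathcal P_g$, with affine coordinates $(y,y')$ and $y\in[-1,1]$, on which $h_r$ is an affine function minus a positive multiple of $|y|$.

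Let $l\in\{k+1,k+2\}$ be even, and put $\psi(y)=\sin((l+1)\arccos y)$. This is $\sqrt{1-y^2}$ times the Chebyshev polynomial of the second kind of degree $l$. It is therefore orthogonal on $[-1,1]$ to all polynomials of degree at most $k$. Substituting $y=\cos\vartheta$ gives

$$\Big|\int_{-1}^1|y|\,\psi(y)\,dy\Big|=\frac{2}{(l-1)(l+3)}.$$

For every $s$, add $\pm c_0\psi(y)$ to the conditional density of $p$ on the box. For a small constant $c_0>0$, the result is an observed profile $\nu'$ with $\nu'_j=\nu_j$ for $j\le k$. With the appropriate sign, $\int h_r\,d\nu'\ge c_1k^{-2}$ for a constant $c_1>0$. Lift $\nu'$ using the maximizers in (4). By (1), this lift has regret at least $r+c_1k^{-2}$. □

*Proof of Proposition 4.1.* The regret equals $m/\mathbb E\mu-\theta$, and within a stratum $\mu$ ranges over $[\max\{g_1,g_2\},1]$. We have $g_1>g_2$ only when $i=0$, so $\mathbb E\max\{g_1,g_2\}=\mu_*$. This gives $\mathcal H_\infty$. The model is convex and $\mathbb Eg_1=1/2<g_2$, so Theorem 3.3(a) gives $\mathcal H_1$.

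Now replace $i$ by $i+1/2$ in the definition of $g_1$. Any grid of $k$ equally spaced angles integrates trigonometric polynomials of degree below $k$ exactly. The moments of $g_1=(1+\cos(2\pi i/k))/2$ up to order $k-1$ are therefore unchanged. The new profile has $g_1\le g_2$ everywhere, so it has a lift with $\mu\equiv g_2$. This lift matches $\nu_1,\dots,\nu_{k-1}$ exactly and has regret $m/g_2-\theta>0$. Hence $\mathcal H_{k-1}=\mathcal H_1$ and $I_k(0)<\infty$.

Finally, consider profiles whose first $k$ collision measures converge to those of $\nu$. Since $k\ge3$, we have $\mathbb E(s-1)^2\to0$. Also $\mathbb Es^{j-1}\to1$ for $j\le k$, so Scheffé's lemma gives $\mathbb E|s^{j-1}-1|\to0$. Any weak limit thus has $s=1$, and the moments of $p$ up to order $k$ agree with those under $\nu$.

The first two moments rule out accepted negatives and force $g_2$ to be constant. The mean of the degree-$k$ polynomial $\cos(k\arccos(2g_1-1))$ equals one, which forces $g_1$ onto the original $\lfloor k/2\rfloor+1$ values. The moments then determine their weights. The limit is a lift of $\nu$, so $\mathcal H_k=\mathcal H_\infty$. □

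### A.2 Regret bounds on additional performance measures

Theorems 3.2–3.4 use only two facts about the regret. It is a ratio $\langle v,f\rangle/\langle v,f_0\rangle$ with $|f|\le f_0$, and its denominator is bounded below when $v^\circ=\nu_1$. With $\ell_r=f-rf_0$, the same proofs cover the following measures.

- **False positive rate.** Take $f_0=1-Y(1)$ and $f=f_0\,(T-D)$. Accepted negatives must have positive probability.
- **True positive and true negative rates.** These regrets are the negatives of the false negative and false positive rate regrets.
- **Accuracy, or any utility in $[0,1]$.** Take $f_0=1$, and let $f$ be the difference in utility between the two actions.
- **Subgroup regrets.** Multiply $f$ and $f_0$ by an indicator of a set of values of $G$, and impose the positivity condition within that subgroup.

The constraints (5) do not depend on the measure. All of these intervals therefore cover simultaneously with probability at least $1-\alpha$.
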